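# Subexponential Bounds on the Range of Skill in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The range of skill of a game is the length of the longest list of strategies in which each beats all of its predecessors by more than $\epsilon$. We prove that a finite symmetric zero-sum game with payoffs in $[-1,1]$ and rank $r$ has range of skill at most $(r/\epsilon)^{O(\sqrt r\log r)}$. Hence, on game trees with bounded payoffs, the Range-Of-Skill Algorithm reaches inverse-polynomial accuracy in subexponentially many iterations, however it breaks ties. The Double Oracle Algorithm, with adversarial ties, can need exponentially many. Conversely, every such game of large rank $r$ has range of skill at least $(1/\epsilon)^{\Omega(r^{1/3}/\log r)}$ as $\epsilon\to0$.

For constant $\epsilon$ and a tree with $g$ terminal states, we improve the upper bound to $\exp(O(g^{1/3}\log^{2/3}g))$. This needs only that the listed strategies play each other for bounded expected stakes, and under that hypothesis the exponent $1/3$ is optimal. The same argument determines the approximate nonnegative rank of the $N\times N$ greater-than matrix to within a factor of $O((\log\log N)^2)$.

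## Introduction

How many levels of skill can fit inside a game? Zinkevich, Bowling, and Burch (2007) proposed this number as a measure of difficulty and gave it an algorithmic meaning. Their Range-Of-Skill Algorithm produces strategies that each beat all earlier ones, so it must stop before it runs out of levels. The Double Oracle Algorithm (McMahan, Gordon, & Blum 2003), on which it builds, has no such guarantee. They left open how large the measure can be, and so how much the guarantee is worth.

The first answer was discouraging. Hansen, Miltersen, and Sørensen (2008) showed that the range of skill of a balanced game tree is doubly exponential in its depth, which they summarized as almost exponential in its size. Their upper bound, a packing argument, is exponential in the size of the tree. A second upper bound follows from classical estimates for triangular matrices (Kwapień & Pełczyński 1970; Alon *et al.* 2013; Srinivasan & Yehudayoff 2023): a game of rank $r$ has at most $\exp(O(\sqrt r/\epsilon))$ levels. This too is exponential once $\epsilon\le1/\sqrt r$. At such accuracies double oracle can take exponentially many iterations on a game tree (Zhang & Sandholm 2024), and neither bound shows that the Range-Of-Skill Algorithm does better.

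In this paper we show that it does. For payoffs in $[-1,1]$, the range of skill is at most $(r/\epsilon)^{O(\sqrt r\log r)}$. Up to logarithms, this takes the square root of the packing exponent, and it replaces the $1/\epsilon$ of the second bound by $\log(1/\epsilon)$. The proof shows that every ranked list has a large sublist on which the payoffs, in a suitable norm, are half as big.

We then turn to constant margins, such as a 75% winning rate. Here we obtain a cube-root bound for game trees, which is tight for lists with bounded expected stakes. Next we show that every game of large rank has long lists once $\epsilon$ is small enough. Finally, we apply the bounds to the algorithm, whose worst case at inverse-polynomial accuracy turns out to be neither polynomial nor exponential.

## Foundations

Let $G$ be a finite symmetric zero-sum game with utility $u$, extended bilinearly to mixed strategies. The **rank** of $G$ is the rank of its payoff matrix. Logarithms are natural, $0<\epsilon<1$, and all implied constants are absolute.

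**Definition 1** (Zinkevich, Bowling, & Burch 2007) *Mixed strategies $\sigma_1,\dots,\sigma_N$ form an **$\epsilon$-ranked list** if $u(\sigma_i,\sigma_j)>\epsilon$ whenever $i>j$. The greatest length of such a list is $ROS_\epsilon(G)$.*

A **game tree** is a finite two-player zero-sum extensive-form game, possibly with chance and imperfect information. We make it symmetric by tossing a coin for the seats. Let $g$ be its number of terminal states. Let $v\le g$ be the number of distinct sequences of actions that the first player takes on paths to terminal states. The symmetric version has $2g$ terminal states $z$, and

$$u(\sigma,\tau)=\sum_z U_z\,c_z\,\pi_z(\sigma)\,\pi'_z(\tau).\tag{1}$$

Here $U_z$ is the payoff, and the other three factors are the probabilities that chance, $\sigma$ and $\tau$ take their own actions on the path to $z$. Grouping terms by the first seat's sequence shows that the rank is at most $2v$.

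Call an $N\times N$ skew-symmetric matrix $M$ a **ladder** if $M_{ij}>0$ for all $i>j$. An $\epsilon$-ranked list gives the ladder $M_{ij}=u(\sigma_i,\sigma_j)$, whose rank is at most that of $G$. Principal submatrices of ladders are ladders.

For distributions $\nu,\nu'$ on $\{1,\dots,N\}$, write $M(\nu,\nu')=\sum_{i,j}\nu_i\nu'_jM_{ij}$. Let $H$ be Shannon entropy and $\mathrm{KL}$ relative entropy. If $\nu\le e^t\mu$ pointwise, then $\mathrm{KL}(\nu\|\mu)\le t$.

The trace, Frobenius and operator norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. The **factorization norm** $\gamma(M)$ is the least value of $\max_i|a_i|\cdot\max_j|b_j|$ over Euclidean vectors with $M_{ij}=\langle a_i,b_j\rangle$. By projecting, the vectors may be taken in dimension $\operatorname{rank}M$.

We use three standard facts.

1. $\max|M_{ij}|\le\gamma(M)\le\sqrt{\operatorname{rank}M}\,\max|M_{ij}|$ (Linial *et al.* 2007).
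2. Grothendieck's inequality (see Pisier 2012): for real matrices $A$ and $B$ of the same shape, there are signs $\phi_i,\chi_j\in\{\pm1\}$ with $\sum A_{ij}B_{ij}\le2\gamma(B)\sum A_{ij}\phi_i\chi_j$.
3. The principal value operator with kernel $1/(x-y)$ has norm $\pi$ on $L^2(\mathbf R)$.

Both upper bounds rest on two lemmas. The first is a weighted form of the classical estimate for triangular matrices. Call a mixture $\mu=\sum_cp_c\nu_c$ with all $p_c>0$ **ordered** if, for $c>d$, every index in the support of $\nu_c$ is at least every index in the support of $\nu_d$.

**Lemma 1** *Let $M_{ij}=\sum_zf_z(i)h_z(j)$ be a ladder, and let $\mu=\sum_cp_c\nu_c$ be an ordered mixture with at least two pieces. Then for some $c>d$,*

$$M(\nu_c,\nu_d)\,H(p)\le\frac\pi2\sum_z\sqrt{\mathbf E_\mu f_z^2\;\mathbf E_\mu h_z^2}.$$

**Proof:** Cut $[0,1]$ into consecutive intervals $I_c=[P_{c-1},P_c]$ of lengths $p_c$. Put $K_{cd}=\int_{I_c}\int_{I_d}(x-y)^{-1}\,dy\,dx$ for $c\ne d$, and $K_{cc}=0$. Then $K$ is skew-symmetric and positive below the diagonal. Integration gives

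$$\sum_{d<c}K_{cd}=P_c\log P_c-P_{c-1}\log P_{c-1}-p_c\log p_c,$$

so $\sum_{c>d}K_{cd}=H(p)$.

Apply Fact 3 to the step functions equal to $\mathbf E_{\nu_c}f_z$ and $\mathbf E_{\nu_c}h_z$ on $I_c$. By Jensen's inequality their squared norms are at most $\mathbf E_\mu f_z^2$ and $\mathbf E_\mu h_z^2$. Summing over $z$,

$$2\sum_{c>d}K_{cd}\,M(\nu_c,\nu_d)\le\pi\sum_z\sqrt{\mathbf E_\mu f_z^2\;\mathbf E_\mu h_z^2}.$$

Take the pair $c>d$ that minimizes $M(\nu_c,\nu_d)$. ■

With $\mu$ uniform and split into point masses, Lemma 1 and Fact 1 give the known bound $\log ROS_\epsilon(G)\le\pi\sqrt r/(2\epsilon)$ for payoffs in $[-1,1]$.

The second lemma finds a distribution of high entropy on which a chosen statistic is stable under conditioning. It is a variational form of the density increment method, in the spirit of the spreadness arguments of Kelley, Lovett, and Meka (2024). For a function $\Phi$ of distributions, let $\Phi'(\mu;\nu-\mu)$ be its directional derivative and put

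$$D_\Phi(\nu\|\mu)=\Phi(\mu)+\Phi'(\mu;\nu-\mu)-\Phi(\nu).$$

**Lemma 2** *Let $\Phi$ be continuous on the simplex of distributions on $\{1,\dots,N\}$ and differentiable on the relative interior of each face. Suppose its values lie in an interval of length $R>0$. For every $s>0$ there is a distribution $\mu$ with $H(\mu)\ge\log N-s$ such that, for every $\nu$ supported within the support of $\mu$,*

$$D_\Phi(\nu\|\mu)\le\frac Rs\,\mathrm{KL}(\nu\|\mu).$$

**Proof:** Let $\kappa=R/s$, and let $\mu$ minimize $\Phi-\kappa H$. Comparison with the uniform distribution gives $\kappa(\log N-H(\mu))\le R$. The derivative of $\Phi-\kappa H$ at $\mu$ vanishes along the face whose relative interior contains $\mu$. Since $D_H=\mathrm{KL}$,

$$0\le(\Phi-\kappa H)(\nu)-(\Phi-\kappa H)(\mu)=\kappa\,\mathrm{KL}(\nu\|\mu)-D_\Phi(\nu\|\mu).\qquad■$$

## The Square-Root Bound

We can now state the main result.

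**Theorem 1** *Let $G$ be a finite symmetric zero-sum game with payoffs in $[-1,1]$ and rank at most $r$, where $r\ge2$. Then*

$$ROS_\epsilon(G)\le(r/\epsilon)^{O(\sqrt r\log r)}.$$

The idea is to play a stronger group of strategies against a weaker group. While the payoffs between the groups have some variance, we can reweight both so that the stronger group wins less. Its winnings can never become negative, so the variance must run out. On a stable distribution, this is possible only if the whole ladder has small trace norm.

The reweighting step uses Grothendieck's inequality as in work on discrepancy and the log-rank problem (Linial & Shraibman 2009; Lovett 2016; see also Rothvoss 2014). That work finds large rectangles. We need a large *principal* submatrix, so that the argument can be repeated, and Lemma 2 is what supplies it.

**Lemma 3** *Suppose $\gamma(M)\le1$, and let $V$ be the variance of $M_{ij}$ under $\nu\times\nu'$. There are distributions $\tilde\nu\le3\nu$ and $\tilde\nu'\le3\nu'$ with $M(\tilde\nu,\tilde\nu')\le M(\nu,\nu')-V/36$.*

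**Proof:** Let $F_{ij}=M_{ij}-M(\nu,\nu')$, so that $\mathbf EF=0$ and $\gamma(F)\le2$. Fact 2, with $A_{ij}=\nu_i\nu'_jF_{ij}$ and $B=F$, gives signs with $\mathbf E[F_{ij}\phi_i\chi_j]\ge V/4$. The average over $\theta\in\{\pm1\}$ of

$$\mathbf E\big[F_{ij}(1+\theta\phi_i/2)(1-\theta\chi_j/2)\big]$$

is therefore at most $-V/16$. Fix a $\theta$ for which the expression is at most $-V/16$.

Take $\tilde\nu_i\propto\nu_i(1+\theta\phi_i/2)$ and $\tilde\nu'_j\propto\nu'_j(1-\theta\chi_j/2)$. Both normalizing constants lie in $[1/2,3/2]$. So the densities are at most $3$, and the new mean of $F$ is at most $-(4/9)V/16$. ■

The next lemma uses only the signs in the ladder. This is why the margin enters Theorem 1 so weakly.

**Lemma 4** *Every $N\times N$ ladder $M$ of rank at most $r$, where $r\ge2$, has a principal submatrix $M'$ with at least $N\exp(-O(\sqrt r\log r))$ rows and $\gamma(M')\le\gamma(M)/2$.*

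**Proof:** Assume $N\ge2$ and scale so that $\gamma(M)=1$. Write $M_{ij}=\langle a_i,b_j\rangle$ with $a_i,b_j$ in the unit ball of $\mathbf R^r$. Extend $(a_i,b_i)/\sqrt2$ by one coordinate to a unit vector $x_i\in\mathbf R^{2r+1}$. Then $M_{ij}=x_i^\top Qx_j$ for a matrix $Q$ with $\|Q\|=2$. Set

$$q=\lceil320\sqrt r\,\rceil,\qquad t=2q\log3,\qquad s=128^2\,t\log(2r+1).$$

*Step 1: a stable distribution.* Define

$$\rho_\nu=\sum_i\nu_ix_ix_i^\top,\qquad\Phi(\nu)=-\operatorname{tr}\rho_\nu\log\rho_\nu.$$

The matrix $\rho_\nu$ is positive semidefinite with trace one, so $0\le\Phi\le\log(2r+1)$. Its range is constant on the relative interior of each face, so $\Phi$ is differentiable there. Let $\mu$ be given by Lemma 2.

Let $\nu$ be supported within the support of $\mu$. Working on the range of $\rho_\mu$,

$$D_\Phi(\nu\|\mu)=\operatorname{tr}\rho_\nu(\log\rho_\nu-\log\rho_\mu)\ge\|\sqrt{\rho_\nu}-\sqrt{\rho_\mu}\|_2^2.$$

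To see the inequality, apply $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ to each eigenvalue $x$ of $\rho_\nu$ and $y$ of $\rho_\mu$. Then sum, weighting by the squared inner products of the eigenvectors. Consequently

$$\|\sqrt{\rho_\nu}-\sqrt{\rho_\mu}\|_2\le\frac1{128}\quad\text{whenever }\nu\le e^t\mu.\tag{2}$$

Let $T(\nu,\nu')$ be the trace norm of the matrix with entries $\sqrt{\nu_i}\,M_{ij}\sqrt{\nu'_j}$. By polar decomposition, $T(\nu,\nu')=\|\sqrt{\rho_\nu}\,Q\sqrt{\rho_{\nu'}}\|_1$. We have $\|XQY\|_1\le2\|X\|_2\|Y\|_2$ and $\|\sqrt{\rho_\nu}\|_2=1$. Changing one argument at a time, (2) gives

$$|T(\nu,\nu')-T(\mu,\mu)|\le\frac1{32}\quad\text{whenever }\nu,\nu'\le e^t\mu.\tag{3}$$

*Step 2: $T(\mu,\mu)\le1/16$.* Suppose not, and put $h=1/(32\sqrt r)$. A matrix of rank at most $r$ has trace norm at most $\sqrt r$ times its Frobenius norm. So (3) implies

$$\mathbf E_{\nu\times\nu'}M_{ij}^2\ge h^2\quad\text{whenever }\nu,\nu'\le e^t\mu.\tag{4}$$

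Cut $\mu$ at its quantiles into an ordered mixture of $3^q$ pieces of equal weight, splitting atoms where necessary. Each piece is at most $3^q\mu$. Apply Lemma 1 to the coordinates of $a_i$ and $b_j$. By Cauchy–Schwarz, the sum on its right side is at most $1$. We obtain a later piece $\nu$ and an earlier piece $\nu'$ with

$$M(\nu,\nu')\le\frac{\pi}{2q\log3}\le\frac2q\le\frac h2.$$

Every entry of $M$ on the product of their supports is nonnegative.

Starting from this pair, apply Lemma 3 a total of $q$ times. All the distributions that arise are at most $3^{2q}\mu=e^t\mu$. The supports do not grow, so the mean stays in $[0,h/2]$. By (4) the variance is always at least $3h^2/4$, so each application lowers the mean by at least $h^2/48$. The final mean is at most

$$\frac2q-\frac{qh^2}{48}<0,$$

because $q^2h^2\ge100$. This contradicts nonnegativity.

*Step 3: the submatrix.* The singular value decomposition of $(\sqrt{\mu_i}M_{ij}\sqrt{\mu_j})$ gives vectors with $M_{ij}=\langle a'_i,b'_j\rangle$ on the support of $\mu$ and

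$$\mathbf E_\mu|a'_i|^2=\mathbf E_\mu|b'_i|^2=T(\mu,\mu)\le\frac1{16}.$$

Let $S$ be the set of $i$ in the support for which $|a'_i|^2$ and $|b'_i|^2$ are both at most $1/2$. The principal submatrix on $S$ has $\gamma\le1/2$, and $\mu(S)\ge3/4$ by Markov's inequality. Finally,

$$\log N-s\le H(\mu)\le\log2+\mu(S)\log|S|+(1-\mu(S))\log N.$$

Hence $\log(N/|S|)\le\frac43(s+\log2)=O(\sqrt r\log r)$. ■

**Proof of Theorem 1:** The ladder of an $\epsilon$-ranked list of length $N$ has $\gamma\le\sqrt r$ by Fact 1. Apply Lemma 4 a total of $m=\lfloor\log_2(\sqrt r/\epsilon)\rfloor+1$ times. The resulting submatrix has $\gamma<\epsilon$, so all its entries are less than $\epsilon$ and it has only one row. Therefore $\log N=O(m\sqrt r\log r)$. ■

The bound also applies without symmetry. Suppose a square matrix $B$ has rank $r$ and entries in $[-1,1]$, which are at least $\theta+\epsilon$ below the diagonal and at most $\theta$ above it. Then $(B-B^\top)/2$ is a ladder of rank at most $2r$ with margin $\epsilon/2$. So the same estimate holds for the fat-threshold dimension of Assos *et al.* (2023), even over mixed strategies.

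## Game Trees and the Cube Root

Equation (1) says more than that the rank is small. Each term has a fixed sign, and the terms together have bounded size. At large margins this gives a better exponent.

**Definition 2** *A list of strategies for a game tree has **bounded stakes** if the expected absolute payoff is at most $1$ whenever two of its members, possibly equal, play each other.*

If the payoffs lie in $[-1,1]$, every list has bounded stakes.

**Theorem 2** *In a game tree with $g$ terminal states, an $\epsilon$-ranked list with bounded stakes has length at most*

$$\exp\!\Big(O\big((g/\epsilon^2)^{1/3}\log^{2/3}(2g/\epsilon)\big)\Big).$$

*In particular, this bounds $ROS_\epsilon$ when the payoffs lie in $[-1,1]$.*

We find two members of the list who reach many costly terminal states against each other. Stability lets us demand these states one after another without losing many of the others.

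**Proof:** By (1), with $n=2g$, the ladder of the list has the form

$$M_{ij}=\sum_{z=1}^n\theta_z\,a_z(i)b_z(j),\qquad\theta_z=\pm1,\quad a_z,b_z\ge0,\quad\sum_za_z(i)b_z(j)\le1.\tag{5}$$

We use only (5), skew-symmetry, and $M_{ij}\ge\epsilon$ for $i>j$. Since $\max a_z\cdot\max b_z\le1$, we may arrange that $a_z,b_z\le1$. Assume $N\ge2$ and put

$$L=\log N,\qquad\lambda=\Big(\frac{\epsilon}{40n}\Big)^2,\qquad\Lambda=\log(2/\lambda).$$

For $i>j$ we have $\epsilon\le M_{ij}-M_{jj}\le\sum_z|a_z(i)-a_z(j)|$. The vectors $a(i)\in[0,1]^n$ therefore lie in different half-open cells of a grid of side $\epsilon/n$. This gives the crude bound $L\le n\log(2n/\epsilon)\le n\Lambda$.

*Step 1: a stable distribution.* Let $f$ range over the $4n$ functions $a_z,a_z^2,b_z,b_z^2$. Apply Lemma 2 to

$$\Phi(\nu)=\sum_f\log(\mathbf E_\nu f+\lambda),$$

with $R=4n\Lambda$ and $s=L/2$. We get $\mu$ with $H(\mu)\ge L/2$ and

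$$\sum_f(x_f-1-\log x_f)\le\frac{8n\Lambda}L\,\mathrm{KL}(\nu\|\mu),\qquad x_f=\frac{\mathbf E_\nu f+\lambda}{\mathbf E_\mu f+\lambda}.$$

Say that $\nu$ *disturbs* $z$ if $x_f\notin[1/2,2]$ for one of the four functions belonging to $z$. All terms of the sum are nonnegative, and such a term exceeds $1/6$. Hence

$$\nu\le e^{m\Lambda}\mu\quad\Longrightarrow\quad\nu\text{ disturbs at most }48mn\Lambda^2/L\text{ indices }z.\tag{6}$$

*Step 2: weights.* Put

$$\alpha_z=\sqrt{\mathbf E_\mu a_z^2},\quad\beta_z=\sqrt{\mathbf E_\mu b_z^2},\quad p_z=\mathbf E_\mu a_z+\lambda,\quad q_z=\mathbf E_\mu b_z+\lambda.$$

Let $w_z=\alpha_z^2\beta_z^2/(p_zq_z)$, and let $Z$ be the set of $z$ with $\alpha_z^2,\beta_z^2\ge4\lambda$.

Lemma 1, with $\mu$ split into point masses, gives $\sum_z\alpha_z\beta_z\ge\epsilon L/\pi$. The indices outside $Z$ contribute at most $2n\sqrt\lambda=\epsilon/20$. Since $L\ge\log2$, those in $Z$ contribute at least $\epsilon L/5$. By (5), $\sum_zp_zq_z\le1+3n\lambda\le2$. Cauchy–Schwarz now gives

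$$\sum_{z\in Z}w_z\ge\frac{\epsilon^2L^2}{50}.\tag{7}$$

Suppose $z\in Z$ is not disturbed by $\nu$. Then $\mathbf E_\nu a_z^2\ge\alpha_z^2/4$ and $\mathbf E_\nu a_z\le2p_z$. Let

$$A_z=\{i:a_z(i)\ge\alpha_z^2/(16p_z)\}.$$

The complement of $A_z$ contributes at most $\alpha_z^2/8$ to $\mathbf E_\nu a_z^2$. Since $a_z\le1$, it follows that $\nu(A_z)\ge\alpha_z^2/8\ge e^{-\Lambda}$. The same holds for $B_z=\{j:b_z(j)\ge\beta_z^2/(16q_z)\}$. On $A_z\times B_z$ we have $a_z(i)b_z(j)\ge w_z/256$.

*Step 3: a greedy selection.* Start with $\nu=\nu'=\mu$. Among the indices of $Z$ that are not yet chosen and are disturbed by neither distribution, choose $z$ with the largest weight. Condition $\nu$ on $A_z$ and $\nu'$ on $B_z$. Repeat until no index is available.

After $m$ choices, $\nu,\nu'\le e^{m\Lambda}\mu$. By (6), at most $m\Delta$ indices of $Z$ are then unavailable, where

$$\Delta=\lceil96n\Lambda^2/L\rceil+1\le98n\Lambda^2/L.$$

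The last inequality uses the crude bound on $L$.

Sort the weights in $Z$ as $w_{(1)}\ge w_{(2)}\ge\cdots$. If $m\Delta<|Z|$, then choice number $m+1$ exists and has weight at least $w_{(m\Delta+1)}$. So the chosen weights sum to at least $\Delta^{-1}\sum_{z\in Z}w_z$.

Take $i$ and $j$ in the supports of the final $\nu$ and $\nu'$. The pair lies in $A_z\times B_z$ for every chosen $z$. By (5) and (7),

$$1\ge\sum_za_z(i)b_z(j)\ge\frac{\epsilon^2L^2}{50\cdot256\,\Delta}.$$

Thus $L^3=O(n\Lambda^2/\epsilon^2)$. ■

The matching construction compares numbers by hashing their prefixes, as in protocols for greater-than (Nisan 1993), with a small fixed set of random seeds (Newman 1991). Using such protocols to build ranked lists is an idea of Hansen, Miltersen, and Sørensen (2008).

**Theorem 3** *For every $k\ge1$ there is a game tree with $576k^3$ terminal states and payoffs in $\{0,\pm3k/4\}$ that has a $\frac12$-ranked list of length $2^k$ with bounded stakes. The ladder of this list has the form (5) with $n=288k^3$.*

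**Proof:** Identify the list positions with $k$-bit strings, most significant bit first. For each seed $e\le9k$ and position $l\le k$, choose an independent random function $h_{e,l}:\{0,1\}^{l-1}\to\{1,\dots,16k\}$. Define

$$W(x,y)=\frac1{9k}\sum_{e,l}\mathbf 1\big[h_{e,l}(x_{<l})=h_{e,l}(y_{<l})\big]\,(x_l-y_l).$$

Let $x>y$. Positions before the first difference contribute $0$, and the first difference contributes $1$. At later positions the prefixes differ, so hash collisions are independent and have probability $1/(16k)$. Their total number $X$ satisfies

$$\Pr[X\ge3k]\le2^{-3k}\,\mathbf E2^X\le2^{-3k}e^{9k/16}<4^{-k}.$$

Some choice of the functions therefore has $X<3k$ for all pairs. Then $M=\frac34W$ is a ladder whose entries below the diagonal exceed $1/2$.

Split each term of $M$ according to the common hash value and the two cases $(x_l,y_l)=(1,0),(0,1)$. This gives $288k^3$ signed products of nonnegative functions. Their absolute values sum to at most $\frac34(1+\frac13)=1$, as (5) requires.

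In the game, chance announces a uniform pair $(e,l)$. The first player announces a hash value and a bit, and the second player accepts or passes. Passing pays $0$. Accepting pays the first player $3k/4$ if the bit is $1$, and $-3k/4$ otherwise.

In the first seat, strategy $x$ announces $h_{e,l}(x_{<l})$ and $x_l$. In the second seat it accepts exactly when its own hash value agrees and its own bit differs. These strategies have payoff matrix $M$ and bounded stakes. ■

So the exponent $1/3$ in Theorem 2 is optimal for lists with bounded stakes.

The two theorems also have a consequence outside games. The $N\times N$ greater-than matrix has ones below the diagonal and zeros elsewhere. The published bounds on the least rank of an entrywise $1/3$-approximation are $\Omega(\log^2N)$ and $O(\log^3N)$ (Alon *et al.* 2013; Kashin, Malykhin, & Ryutin 2018). For nonnegative rank, the exponent is $3$.

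**Corollary 1** *Let $n$ be the least number of nonnegative rank-one matrices whose sum is entrywise within $1/3$ of the $N\times N$ greater-than matrix. Then*

$$\Omega\big(\log^3N/(\log\log N)^2\big)\le n\le O(\log^3N).$$

*Hence private-coin protocols that compare two numbers in $\{1,\dots,N\}$ with error $1/3$ need $(3-o(1))\log_2\log N$ bits.*

**Proof:** If $B$ is such a sum, then $\frac35(B-B^\top)$ is a ladder with margin $1/5$. It has the form (5) with $2n$ terms, so the proof of Theorem 2 gives the lower bound. The positive terms of $W$ give the upper bound. The acceptance probabilities of a $c$-bit private-coin protocol form a sum of $O(2^c)$ nonnegative rank-one matrices. ■

## Long Lists in Every Game

One might hope that long lists occur only in games built to contain them. For small margins this is false, because rank alone forces them.

**Theorem 4** *Every finite symmetric zero-sum game $G$ of rank $r\ge582$ satisfies*

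$$\Omega\Big(\frac{r^{1/3}}{\log r}\Big)\le\liminf_{\epsilon\to0}\frac{\log ROS_\epsilon(G)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\log ROS_\epsilon(G)}{\log(1/\epsilon)}\le O(\sqrt r\log r).$$

The proof repeats the ladder of Theorem 3 at smaller and smaller scales in a fixed dimension. Similar multiscale constructions appear in snowflake embeddings (Assouad 1983) and in the study of curves in the Heisenberg group (Antonelli & Young 2024).

**Proof:** The upper bound is Theorem 1, since scaling the payoffs does not affect the limits. For the lower bound, take the largest $k$ such that $n=288k^3$ satisfies $2n+6\le r$. Let $M$ be the ladder of Theorem 3, written as in (5) with $a_z,b_z\le1$.

On complex vectors put $\omega(x,y)=\operatorname{Im}\sum_zx_z\bar y_z$. Let $\xi_i\in\mathbf C^n$ have coordinates $(b_z(i)+\sqrt{-1}\,\theta_za_z(i))/\sqrt2$. Then $|\xi_i|\le\sqrt n$ and

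$$\omega(\xi_i,\xi_j)=\tfrac12(M_{ij}-M_{ji})=M_{ij}.$$

Let $\delta=1/(64n)$. For words $w$ over $\{1,\dots,2^k\}$, define points of $\mathbf C^{n+1}$ by

$$p_\emptyset=0,\qquad p_{wi}=p_w+\delta^{|w|}J_w\xi_i,$$

where $J_w:\mathbf C^n\to\mathbf C^{n+1}$ is a complex-linear isometry whose image is orthogonal to $p_w$. If $w'$ extends $w$, then $|p_{w'}-p_w|\le2\sqrt n\,\delta^{|w|}$.

Consider two words of length $m$ that begin with $wi$ and $wj$, where $i>j$ and $|w|=l$. Let $x$ and $y$ be their points, and put $p=p_w$. Then

$$\omega(x,y)=\omega(x-p,y-p)+\omega(p,y-p)+\omega(x-p,p).$$

The first term is within $8n\delta^{2l+1}$ of $\delta^{2l}M_{ij}$.

For the second term, write $y-p$ as the sum of the increments $d_{w'}$ added at the successive prefixes $w'$, starting with $w$. Each $d_{w'}$ is orthogonal to $p_{w'}$, so $\omega(p,d_{w'})=\omega(p-p_{w'},d_{w'})$. This vanishes for $w'=w$, and otherwise has absolute value at most $2n\delta^{l+|w'|}$. So the second term has absolute value at most $4n\delta^{2l+1}$, and the same holds for the third. Altogether,

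$$\omega(x,y)>\delta^{2l}\big(\tfrac12-16n\delta\big)\ge\delta^{2m}/4.$$

It remains to place these $2^{km}$ points in $G$. Let $A$ be its payoff matrix and $\sigma_0$ the uniform strategy. The space

$$E=\Big\{d:\sum_sd_s=0,\ \sigma_0^\top Ad=0\Big\}$$

has codimension at most $2$. The skew form $d^\top Ad'$ therefore has rank at least $r-4\ge2(n+1)$ on $E$. By the normal form for skew forms, there is a real-linear map $F:\mathbf C^{n+1}\to E$ with $(Fx)^\top A(Fy)=\omega(x,y)$.

For some $\eta>0$ depending only on $G$, the vector $\sigma_0+\eta Fx$ is a mixed strategy whenever $|x|\le2\sqrt n$. Two such strategies have payoff exactly $\eta^2\omega(x,y)$. Hence $ROS_\epsilon(G)\ge2^{km}$ whenever $\epsilon\le\eta^2\delta^{2m}/4$. The lower limit is at least $k\log2/(2\log(64n))$, and $k=\Omega(r^{1/3})$. ■

## The Algorithm

We now return to the algorithm for which the measure was introduced, stating it with an explicit stopping rule.

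**Algorithm 1: (Range-Of-Skill Algorithm)** (Zinkevich, Bowling, & Burch 2007)

1. Let $\Sigma$ contain one arbitrary strategy.
2. While $\max_\sigma\min_{\tau\in\Sigma}u(\sigma,\tau)>\epsilon$, add a maximizing $\sigma$ to $\Sigma$. Such a strategy is a *generalized best response*.
3. Return a mixture of $\Sigma$ that minimizes the opponent's best payoff.

By the minimax theorem, no strategy wins more than $\epsilon$ against the returned mixture. For a game tree, its strategies for the two seats form a $2\epsilon$-Nash equilibrium of the original game.

**Theorem 5** *(a) On a game tree with payoffs in $[-1,1]$, Algorithm 1 stops within $(2v/\epsilon)^{O(\sqrt v\log2v)}$ iterations, for every starting strategy and every way of breaking ties. This remains true if each response is only within $\epsilon/2$ of the maximum.*

*(b) For every $k\ge1$ there is a game tree with $O(k^3)$ terminal states and payoffs in $[-1,1]$ on which, for some starting strategy and some way of breaking ties, Algorithm 1 takes at least $2^k$ iterations whenever $\epsilon<1/(2k)$.*

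**Proof:** As the algorithm's authors observed for exact responses, the strategies generated form a ranked list. With the stated error the list is $\epsilon/2$-ranked. Part (a) follows from Theorem 1 with $r=2v$.

For (b), divide the payoffs in Theorem 3 by $3k/4$, so that its list $\sigma_1,\dots,\sigma_{2^k}$ has margin $2/(3k)$. Before play begins, let the players simultaneously decide whether to resign. A lone resigner pays $1/(2k)$, and if both resign the payoff is $0$. The strategies $\sigma_i$ never resign.

Start from the strategy that resigns, and suppose $\sigma_1,\dots,\sigma_t$ have been added, where $0\le t<2^k$. No strategy wins more than $1/(2k)$ against resigning, and $\sigma_{t+1}$ wins at least this much against every member of $\Sigma$. So the algorithm continues, and $\sigma_{t+1}$ is a generalized best response. ■

When $\epsilon$ is inverse-polynomial in $g$, part (a) gives $\exp(O(\sqrt g\log^2g))$ iterations. In contrast, Zhang and Sandholm (2024, Theorem 3.5) give trees with $O(k)$ states on which double oracle takes $2^{k-1}$ iterations for $\epsilon<2/k$, with adversarial initialization and ties. Li and Huang (2026) remove that slowdown on those particular trees by changing how the restricted game is solved. Theorem 5 shows that generalized best responses avoid exponential behavior at these accuracies on every tree.

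This comparison counts iterations, and a generalized best response costs more than an ordinary one. Explicitly given trees with perfect recall can of course be solved in polynomial time by a single linear program (Koller, Megiddo, & von Stengel 1994).

## Conclusion

We have shown that a game tree with bounded payoffs cannot hold exponentially many levels of skill at any inverse-polynomial margin. The guarantee that motivated the Range-Of-Skill Algorithm therefore does separate its worst-case iteration count from that of double oracle. The measure is, however, tied to the size of the game more closely than was hoped. As the margin shrinks, its degree of growth in every game of large rank lies between two powers of the rank.

Two gaps remain. In terms of rank, we have not determined where between $1/3$ and $1/2$ the true exponent lies. For trees at constant margin, the exponent $1/3$ is exact under bounded stakes, but our matching example uses rare large payoffs. The exponent for payoffs in $[-1,1]$ may be smaller. The constants in our proofs are also large, so the results give no useful numerical estimate for a particular game such as poker.
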